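# An Information Barrier for Marginal Markov Chain Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract:** Marginal MCMC methods accelerate a Gibbs sampler by transforming each block separately, using transformations indexed by a working parameter. We study how much can be gained when the transformations may be chosen freely. For two blocks with a joint density, with arbitrary measurable bijections allowed, the minimax convergence rate attainable with an independent $K$-valued working parameter is $1/K$ if one block is transformed and $1/K^2$ if both are. With three blocks there is no such guarantee, because each step nearly conserves the information density between the two blocks that it does not draw. We consider regular models in which a weakly identified parameter governs the dependence among three latent blocks of length $n$. A reversible componentwise scheme whose transformations carry information $B$ per sweep then has relaxation time at least of order $\min(n,n^2/B^2)$. For a Gaussian correlation parameter this order is attained for all $2\le B\le n$. In that model we also find the optimal constant: Haar-distributed scale and location working parameters asymptotically maximize the random-scan spectral gap among all such schemes with $B=o(\sqrt n)$. Under systematic scan, their Monte Carlo variance for the correlation is asymptotically within a factor $4/3$ of the best in this class.

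*Key words and phrases:* Data augmentation, Gibbs sampler, information density, lower bound, marginal data augmentation, maximal correlation, partial marginalization, spectral gap, working parameters.

## 1. Choosing Transformations in Marginal MCMC

A slow Gibbs sampler can often be repaired by adding an unidentified parameter. Given a target $\pi(\psi)$ with blocks $\psi=(\psi_1,\ldots,\psi_P)$, we introduce a working parameter $\alpha$, set

$$\tilde\psi_q=\mathcal D_{\alpha,q}(\psi_q),\qquad q=1,\ldots,P, \tag{1.1}$$

and update $\alpha$ together with the transformed blocks. Meng and van Dyk (1999) and Liu and Wu (1999) developed this idea for two-step samplers with one transformed block. The partially marginalized Gibbs (PMG) sampler of van Dyk (2010) allows any number of blocks, transforms all of them, and updates any part of $\alpha$ in any step. It requires the transformations to be *componentwise*, as in (1.1). Van Dyk argues that multi-step samplers may have the most to gain from these methods.

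The general optimality theory holds the transformations fixed. For a given group acting in a two-step sampler, Haar measure is at least as good as any proper working prior (Liu and Wu (1999); Hobert and Marchev (2008)); see Roy, Khare, and Hobert (2024) for a review. Negative results usually concern particular algorithms. Roberts and Stramer (2001) and Johndrow et al. (2019) identify settings where data augmentation is slow, and Kamatani (2014) shows that a parameter-expanded sampler for the cumulative probit model can degenerate. Such results leave open whether a better transformation would succeed. We give lower bounds that apply to arbitrary componentwise bijections, without assuming smoothness, monotonicity, or group structure.

Some limit on the size of $\alpha$ is necessary. If every coordinate has its own location parameter with a flat prior, drawing $\alpha$ amounts to drawing from the target. We measure size first by the number of values of $\alpha$, and then by the information that a step's transformation carries about the state.

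For two steps, very little is needed. Two values of $\alpha$ can bring the convergence rate down to $1/4+\epsilon$ for every target with a density. For three steps, we exhibit a Gaussian latent variable model whose relaxation time remains of order $n$ even with $e^{\sqrt n}$ values. The reason is that every step now conditions on at least two blocks, and separate bijections of two blocks do not change the dependence between them. A parameter that can be read from this dependence must move slowly.

Two ideas from other areas are close to ours. Chatterjee and Diaconis (2020) accelerate finite Markov chains by inserting a bijection between steps, and our two-step construction is similar in spirit. Groisman, Popescu, and Winter (2005) show that the randomness needed to decorrelate a bipartite quantum system by local unitary maps is its mutual information. We use the classical form of their entropy bound for two-step samplers. That bound concerns a change in the *average* information, which is zero for a stationary chain. For multi-step samplers we instead bound the change in the information *density* along a transition.

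The article has five sections. Section 2 defines the samplers and introduces a running example. Section 3 treats two-step samplers and defines the information carried by a step. The multi-step lower bounds, and samplers that attain them, appear in Section 4. Section 5 discusses their scope. Proofs are in the Appendix.

## 2. Background

### 2.1. Componentwise samplers

We suppress the observed data and assume that $\pi$ has a density with respect to a product measure. All spaces are standard Borel, expectations are taken in stationarity, and $\|\cdot\|$ is the $L^2$ norm. The positive constants $c$ and $C$ may change from line to line, but do not depend on $n$ or on the sampler.

A *componentwise sampler* has a state $\zeta$, equal to $\psi$ or to $(\psi,\alpha)$, and a proper stationary distribution whose $\psi$-marginal is $\pi$. A sweep consists of $S\ge P$ steps. Their Markov operators $Q_1,\ldots,Q_S$ are self-adjoint and non-negative definite.

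For $j\le P$, let $W_j$ consist of all blocks other than $\psi_j$. For the *optional steps* $j>P$, let $W_j=\psi$. Step $j$ produces a random label $g$, which determines one-to-one measurable maps $g_q$ such that the new state satisfies

$$\psi_q'=g_q(\psi_q)\qquad\text{for each block }\psi_q\text{ in }W_j. \tag{2.1}$$

Nothing more is assumed about the update of $\psi_j$. This definition covers three familiar kinds of step.

*PMG steps with a proper working prior.* Here $g=(\alpha,\alpha')$ and $g_q=\mathcal D_{\alpha',q}^{-1}\circ\mathcal D_{\alpha,q}$. The operator is a conditional expectation. The prior may depend on $\psi$, and any part of $\alpha$ may be updated.

*Nested steps.* We draw $\alpha$ from its prior, take one PMG step, and discard $\alpha$. The operator is the compression of a conditional expectation to $L^2(\pi)$.

*Haar steps.* A group acts componentwise, and we redraw $\psi$ given the orbit of $W_j$, as in Liu and Wu (1999) and Liu and Sabatti (2000). The label is the group element applied to $W_j$.

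To measure efficiency, write

$$\mathcal E_j(h)=\langle h,(I-Q_j)h\rangle=\tfrac12\mathrm E\{h(\zeta')-h(\zeta)\}^2,\qquad \mathcal E=\sum_{j=1}^S\mathcal E_j,\qquad \gamma=\inf_h\frac{\mathcal E(h)}{\operatorname{Var}h}.$$

Choosing steps uniformly at random gives spectral gap $\gamma/S$. Thus $1/\gamma$ is the random-scan relaxation time, measured in sweeps. For a systematic scan in any fixed order, we use the Monte Carlo variance

$$\sigma^2(f)=\limsup_{N\to\infty}\frac1N\operatorname{Var}\sum_{t=1}^Nf(\zeta^{(t)}),$$

where $t$ counts sweeps. A single test function bounds both criteria, by the following inequality in the spirit of Greenwood, McKeague, and Wefelmeyer (1998).

**Lemma 1.** *For square-integrable $f$ and $h$ with $\operatorname{Cov}(f,h)\ne0$, we have $\sigma^2(f)\ge\operatorname{Cov}(f,h)^2/\mathcal E(h)$.*

### 2.2. Motivating example: a latent correlation

Scale working parameters are widely used for correlated latent Gaussian variables (Imai and van Dyk (2005); Murray et al. (2013)). We consider a benchmark in which the latent variables contain much more information about the correlation than the data do. This also occurs when correlated diffusions are imputed on a fine grid (Kalogeropoulos, Dellaportas, and Roberts (2011)).

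**Gaussian Example.** Let $0<\theta_0<\theta_1<1$. Suppose $\theta$ has a fixed density on $\Theta=(\theta_0,\theta_1)$, bounded above and away from zero. Given $\theta$, let $z$ be an $n\times3$ matrix with independent rows distributed as

$$\mathrm N_3\{0,\Sigma(\theta)\},\qquad \Sigma(\theta)=(1-\theta)I+\theta\mathbf 1\mathbf 1^{\top}. \tag{2.2}$$

Denote the columns by $z_1,z_2,z_3$, and use the blocks $\psi_1=z_1$, $\psi_2=z_2$, and $\psi_3=(z_3,\theta)$.

A natural marginal sampler gives each column a scale parameter and gives $\eta=\log\{(\theta-\theta_0)/(\theta_1-\theta)\}$ a location parameter, all with Haar priors.

*Scale Sampler*

STEP $j$, for $j=1,2,3$: With $\{q,r\}=\{1,2,3\}\setminus\{j\}$, redraw $(z,\theta)$ given the directions $z_q/|z_q|$ and $z_r/|z_r|$.

Each step draws at most three working parameters. Section 4.2 shows how little can be gained by using more elaborate ones.

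## 3. The Size of a Working Parameter

### 3.1. Two-step samplers

Suppose $P=2$, and $\alpha$ is independent of $\psi$ and fully updated in both steps. We then have the Gibbs sampler for $(\tilde\psi_1,\tilde\psi_2)$. Its geometric rate is $\rho^2$, where $\rho$ is the maximal correlation of these two variables (Liu, Wong, and Kong (1994)), and $\gamma=1-\rho$.

**Theorem 1.** *Fix $K\ge2$ and $\epsilon>0$.*

**(i)** *For every target with a Lebesgue density, there are a uniform working prior on $K$ points and measurable bijections, defined up to null sets, for which $\rho^2\le K^{-2}+\epsilon$. If only the first block may be transformed, $\rho^2\le K^{-1}+\epsilon$ is attainable.*

**(ii)** *There is a positive density on the unit square for which every independent working prior on $K$ points, with any measurable bijections, gives $\rho^2\ge K^{-2}-\epsilon$. If only the first block is transformed, then $\rho^2\ge K^{-1}-\epsilon$.*

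Transforming both blocks, as the PMG sampler permits, therefore squares the minimax rate. The maps in (i) depend on the target and are not proposed as an algorithm. They can be taken to be diffeomorphisms when the conditional expectation operator between the blocks is compact and each marginal law is a diffeomorphic image of the uniform law on an open cube of dimension at least two.

### 3.2. The information carried by a step

The *information density* of two random variables is

$$\iota(X;Y)=\log\frac{p(X,Y)}{p(X)p(Y)},$$

understood as a log Radon–Nikodym derivative (Pinsker (1964)). Its mean is the mutual information, and $\iota(X;Y\mid Z)$ denotes the conditional version. For a componentwise sampler, define

$$J_j=\max\big\{\|\iota(g;W_j)^+\|,\ \|\iota(g;W_j')^+\|\big\},\qquad B=\Big\{\sum_{j=1}^S(1+J_j)^2\Big\}^{1/2}, \tag{3.1}$$

where $g$ is the label of Step $j$. We set $J_j=\infty$ if either density fails to exist.

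We call $B$ the *information per sweep*. It measures how closely the applied transformations are adapted to the state. The standard Gibbs sampler has $B=\sqrt P$.

**Proposition 1.** **(i)** *If the working parameter in a PMG or nested step takes at most $K$ values, then $J_j\le2\log K+2$.*

**(ii)** *Suppose a PMG or nested step, with a proper prior independent of $\psi$, updates $k\ge1$ real working parameters. Suppose their conditional density is at most $A^k$, where $A\ge1$, and each increment has mean absolute value at most $A$. Then $J_j\le6k\log(e+A)$. The same holds for a Haar step with a free group action, taking as increments the $k$ coordinates of the applied group element.*

Thus $k$ continuous working parameters carry information $O(k\log n)$ when their precision and their increments grow at most polynomially in $n$.

## 4. Theoretical Results

### 4.1. A nearly conserved quantity

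Write $\iota_{qr}(\psi)=\iota(\psi_q;\psi_r)$. This function is determined by the target alone.

**Theorem 2.** *In any componentwise sampler, if $\psi_q$ and $\psi_r$ are distinct blocks of $W_j$, then Step $j$ satisfies*

$$\|\iota_{qr}(\psi')-\iota_{qr}(\psi)\|\le2J_j+15.$$

When $P=2$, the two main steps retain no pair of blocks, so Theorem 2 does not restrict them. When $P\ge3$, it restricts every step.

To apply it, let $\theta$ have a fixed bounded prior density on a bounded interval. Given $\theta$, let $z$ have $n$ independent and identically distributed rows and a fixed number $d\ge3$ of columns. The columns are the blocks, and $\theta$ is either another block or part of the last one. For each pair $q,r$ among the first three columns, let $f_\theta^{qr}$ be the bivariate density within a row. We assume the following, uniformly in $\theta$, $t$, and $n$.

1. $\mathrm E_\theta[\{\log(f_\theta^{qr}/f_t^{qr})\}^2]\le C(\theta-t)^2$.
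2. The information density of $f_\theta^{qr}$ has variance at most $C$, and its mean satisfies $|M_{qr}(\theta)-M_{qr}(t)|\ge c|\theta-t|$.
3. The target has density at most $C$ with respect to this joint law of $(z,\theta)$.

Condition 2 says that $\theta$ is a dependence parameter. Condition 3 expresses weak identification. It holds for any posterior whose likelihood is bounded by a constant multiple of its prior mean.

**Theorem 3.** *Under Conditions 1–3, for all sufficiently large $n$, every componentwise sampler satisfies*

$$\min\Big\{\frac1\gamma,\ \sigma^2(\theta)\Big\}\ \ge\ c\,\min\Big(n,\frac{n^2}{B^2}\Big).$$

Suppose the number of steps is bounded. The order $n$ then persists for all working parameters with $e^{O(\sqrt n)}$ values. It also persists for $O(\sqrt n/\log n)$ continuous working parameters satisfying Proposition 1(ii) with $A$ polynomial in $n$. A bounded relaxation time requires $B\ge cn$.

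Van Dyk (2010, Appendix A) illustrates that marginalization helps a two-step sampler move between the components of a Gaussian mixture. With three blocks, this can fail at an exponential scale.

**Corollary 1.** *Let the target for $(z_1,z_2,z_3)$ be the equal mixture of the laws of $z$ under (2.2) at $\theta_0$ and $\theta_1$. There are constants $c,C>0$ such that, for large $n$, every PMG sampler with $S$ steps and at most $e^{cn}$ values of its working parameter has $\gamma\le CSe^{-cn}$.*

### 4.2. Optimal samplers

The Gaussian example satisfies Conditions 1–3. Define

$$s(\theta)=(1-\theta)^2\big(1+\theta-\tfrac12\theta^2\big),$$

$$\lambda=\inf_u\frac{\mathrm E\{s(\theta)u'(\theta)^2\}}{\operatorname{Var}u(\theta)},\qquad v=\sup_u\frac{\operatorname{Cov}\{\theta,u(\theta)\}^2}{\mathrm E\{s(\theta)u'(\theta)^2\}},$$

where $u$ ranges over nonconstant smooth functions on $[\theta_0,\theta_1]$. Both constants are positive and finite, by the Poincaré inequality on an interval.

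**Theorem 4.** *The following hold in the Gaussian example as $n\to\infty$.*

**(i)** *Every sequence of componentwise samplers with $B=o(\sqrt n)$ satisfies*

$$\limsup n\gamma\le2\lambda,\qquad \liminf\frac{\sigma^2(\theta)}n\ge\frac v2.$$

**(ii)** *The scale sampler has $B=O(\log n)$, and*

$$n\gamma\to2\lambda,\qquad \sigma^2(\theta)\le\frac{2v}3\,n+3\operatorname{Var}\theta.$$

**(iii)** *For the standard Gibbs sampler, both $1/\gamma$ and $\sigma^2(\theta)$ are of order $n$.*

**(iv)** *Uniformly in $2\le b\le n$, the infimum of $1/\gamma$ over componentwise samplers with $B\le b$ is of order $\min(n,n^2/b^2)$.*

Below the threshold $\sqrt n$, the gain over the standard sampler is at most a constant factor. For random scans, the scale sampler obtains all of it. Above the threshold, the bound is attained by adding a nested step that perturbs every latent variable.

There is a statistical explanation for the exact match in (i) and (ii). To first order, the estimate of $\theta$ obtained from $\iota_{qr}$ has the same influence function as the sample correlation. This is also the efficient influence function in the bivariate Gaussian copula model, where unknown scales are as harmful as completely unknown margins (Klaassen and Wellner (1997)). Every sampler in (i) nearly conserves this statistic for the retained columns. The scale sampler conserves nothing else that is informative about $\theta$.

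## 5. Concluding Remarks

The barrier comes from the componentwise form of (1.1). In the Gaussian example, suppose we allow the transformations $z_2\mapsto e^{a}z_2+bz_1$. These include shears of the kind set aside in Section 5 of van Dyk (2010). The corresponding Haar version of Step 3 conditions only on $z_1$ and on the direction of the residual from regressing $z_2$ on $z_1$. This pair is independent of $\theta$, so two working parameters give independent draws of $\theta$. This suggests allowing transformations to mix blocks whenever a dependence parameter converges slowly.

The results have several limitations. The quantity $B$ is not a measure of computing time, and a step with large $B$ can be inexpensive in a conjugate model. Improper working priors are covered only when they induce steps of the form in Section 2.1, as Haar steps do. The matching upper bounds are proved only for the Gaussian example. Under systematic scan, we have located the optimal variance constant between $v/2$ and $2v/3$, but have not determined it.

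## Appendix

## A. Proofs of the General Results

Since $0\le Q_j\le I$, the function $\mathcal E_j^{1/2}$ is a seminorm bounded by $\|\cdot\|$. Hence

$$\mathcal E_j(h)^{1/2}\le\|h-w\|+\mathcal E_j(w)^{1/2}. \tag{A.1}$$

Call a non-negative variable $R$ a *remainder* if $\Pr(R>t)\le e^{-t}$ for all $t\ge0$. Then $\|R\|\le\sqrt2$. If $X$ has density $p$ and $\nu$ is any probability density, then $\mathrm E\{\nu(X)/p(X)\}\le1$. By Markov's inequality, the negative part of $\log\{p(X)/\nu(X)\}$ is a remainder. The same holds for conditional densities, and in particular for the negative part of any conditional or unconditional information density.

### A.1. Proof of Lemma 1

Center $f$ and $h$, and number the steps in scan order. Put $T=Q_1\cdots Q_S$ and, for $0<a<1$, put $u=(I-aT)^{-1}f$. Then

$$\sigma_a^2:=\|f\|^2+2\sum_{t\ge1}a^t\langle f,T^tf\rangle=2\langle f,u\rangle-\|f\|^2=\|u\|^2-a^2\|Tu\|^2.$$

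Also $\sigma_a^2=(1-a)^2\sum_{N\ge1}a^{N-1}\operatorname{Var}\sum_{t\le N}f(\zeta^{(t)})$, so $\limsup_{a\uparrow1}\sigma_a^2\le\sigma^2(f)$.

Set $u_S=u$ and $u_{j-1}=Q_ju_j$. Since $I-Q_j^2\ge I-Q_j$, telescoping gives

$$\sigma_a^2\ge\sum_j\mathcal E_j(u_j)+(1-a^2)\|Tu\|^2.$$

Moreover, $f=\sum_j(I-Q_j)u_j+(1-a)Tu$. By the Cauchy–Schwarz inequality,

$$\langle f,h\rangle^2\le\sigma_a^2\Big\{\mathcal E(h)+\frac{1-a}{1+a}\|h\|^2\Big\}.$$

Let $a\uparrow1$. ∎

### A.2. Proof of Theorem 1

**(i)** Let $\kappa(x,y)$ be the density of $\pi$ with respect to the product $\pi_1\times\pi_2$ of its marginals. Let $T:L^2(\pi_2)\to L^2(\pi_1)$ be the conditional expectation operator, which has kernel $\kappa$ and norm one.

The map $x\mapsto\kappa(x,\cdot)$ takes values in the separable space $L^1(\pi_2)$. For any $\delta>0$, there is therefore a countable measurable partition $\mathcal A_1$ on whose cells this map has diameter at most $\delta$. Let $E_1$ be conditional expectation given $\mathcal A_1$.

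The absolute value of the kernel of $T-E_1T$ has integral at most $\delta$ in $y$, and at most $2$ in $x$. Schur's test gives $\|T-E_1T\|\le\sqrt{2\delta}$. Constructing $\mathcal A_2$ and $E_2$ symmetrically, we obtain

$$\|T-E_1TE_2\|\le2\sqrt{2\delta}.$$

All atomless standard probability spaces are isomorphic up to null sets. Block $q$ thus carries $K$ independent partitions with the same cell probabilities as $\mathcal A_q$. For $a=1,\ldots,K$, there is also a $\pi_q$-preserving bijection $\mathcal D_{a,q}$ taking $\mathcal A_q$ to the $a$th partition. Composing with $\mathcal D_{1,q}^{-1}$, we may assume that the first map is the identity.

Centered functions of independent partitions are orthogonal. For centered $f$, Bessel's inequality gives

$$\sum_{a=1}^K\|E_q(f\circ\mathcal D_{a,q})\|^2\le\|f\|^2.$$

The transformed blocks still have marginals $\pi_1$ and $\pi_2$. For centered $f$ and $h$ of norm one,

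$$|\mathrm E f(\tilde\psi_1)h(\tilde\psi_2)|\le\frac1K\sum_a\|E_1(f\circ\mathcal D_{a,1})\|\,\|E_2(h\circ\mathcal D_{a,2})\|+2\sqrt{2\delta}\le\frac1K+2\sqrt{2\delta}.$$

If the second block is not transformed, bound each second factor by one. The bound becomes $K^{-1/2}+2\sqrt{2\delta}$. Taking $\delta$ small proves (i).

For the remark on diffeomorphisms, every volume-preserving map of a cube of dimension at least two is an $L^2$ limit of volume-preserving diffeomorphisms (Brenier and Gangbo (2003)). The associated composition operators converge strongly. Their adjoints do too, because the limit is unitary. If $T$ is compact, the conditional expectation operators between the transformed blocks therefore converge in norm.

**(ii)** Divide $(0,1)$ into $N$ equal intervals, and take the density

$$\delta+(1-\delta)N\,1\{x\text{ and }y\text{ lie in the same interval}\}.$$

For small $\delta>0$, its mutual information $\mathrm I(\psi_1;\psi_2)$ is at least $\log(N-1)$. By the chain rule and invariance under bijections,

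$$\mathrm I(\tilde\psi_1;\tilde\psi_2)\ge\mathrm I(\tilde\psi_1;\tilde\psi_2\mid\alpha)-\log K\ge\log\frac{N-1}K.$$

The squared Hilbert–Schmidt norm of the conditional expectation operator between the transformed blocks is $\mathrm E\exp\iota(\tilde\psi_1;\tilde\psi_2)$. By Jensen's inequality, it is at least $(N-1)/K$. If the operator has rank at most $m$, it follows that

$$1+m\rho^2\ge(N-1)/K.$$

The transformed blocks are independent given $\alpha$ and the interval containing $\psi_2$, so we may take $m=NK$. If only the first block is transformed, they are independent given that interval alone, and we may take $m=N$. Choose $N$ large. ∎

### A.3. Proof of Proposition 1

In (i), the label has at most $K^2$ values. Comparing its law with the uniform law gives

$$\iota(g;W_j)\le-\log p(g)\le2\log K+R, \tag{A.2}$$

where $R$ is a remainder. The same bound holds for $W_j'$.

For (ii), independence of $\alpha$ and $\psi$ implies that, for any conditional density $\nu$,

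$$\iota(g;W_j)=\iota(\alpha';W_j\mid\alpha)\le\log\frac{p(\alpha'\mid W_j,\alpha)}{\nu(\alpha'\mid\alpha)}+R. \tag{A.3}$$

The densities here refer to the updated components. Under $\nu$, let their increments $\Delta_i$ be independent with density $\frac12(1+|x|)^{-2}$. The right side is at most

$$k\log(2A)+2\sum_i\log(e+|\Delta_i|)+R.$$

The function $\log^2(e+x)$ is concave for $x\ge0$, so this has norm at most $6k\log(e+A)$. For a Haar step, use the same comparison with $p(g\mid W_j)$.

Finally, the states before and after the step are exchangeable. Exchanging them replaces $(\alpha,\alpha')$ by $(\alpha',\alpha)$, or $g$ by $g^{-1}$. The bound therefore also holds for $W_j'$. ∎

### A.4. Proof of Theorem 2

We first bound the effect of conditioning on a label.

**Lemma 2.** *Let $(X,Y)$ be a subvector of $W$, and suppose $\iota(X;Y)$ and $\iota(g;W)$ exist. There are remainders $R_1,\ldots,R_5$ such that*

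$$|\iota(X;Y\mid g)-\iota(X;Y)|\le\iota(g;W)^++R_1+\cdots+R_5.$$

**Proof.** Expanding the density ratios gives two expressions for the difference,

$$\begin{aligned}\iota(X;Y\mid g)-\iota(X;Y)&=\iota(g;X,Y)-\iota(g;X)-\iota(g;Y)\\&=\iota(g;X\mid Y)+\iota(g;Y\mid X)-\iota(g;X,Y).\end{aligned}$$

The first bounds the difference by $\iota(g;X,Y)$ plus two remainders. The second gives a bound of the same form for its negative. The fifth remainder comes from $\iota(g;X,Y)=\iota(g;W)-\iota(g;W\mid X,Y)$. ∎

Assume $J_j<\infty$. Given $g$, equation (2.1) applies separate one-to-one maps to $\psi_q$ and $\psi_r$. The Radon–Nikodym derivative of a joint law with respect to the product of its marginals is invariant under such maps. Hence

$$\iota(\psi_q';\psi_r'\mid g)=\iota(\psi_q;\psi_r\mid g)\quad\text{almost surely}.$$

By stationarity, $\iota(\psi_q';\psi_r')=\iota_{qr}(\psi')$. Applying Lemma 2 before and after the step gives

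$$|\iota_{qr}(\psi')-\iota_{qr}(\psi)|\le\iota(g;W_j)^++\iota(g;W_j')^++R_1+\cdots+R_{10}. \tag{A.4}$$

Take norms and use $10\sqrt2<15$. ∎

### A.5. Proof of Theorem 3

First suppose the target is the joint prior law $\pi^0$ of $(z,\theta)$. We claim that

$$\|\iota_{qr}-\iota(z_q;z_r\mid\theta)\|\le C\log n. \tag{A.5}$$

Divide the parameter interval into $n$ equal parts, and let $I_\theta$ be the part containing $\theta$. Restrict the integral defining the marginal density of $(z_q,z_r)$ to $I_\theta$. Jensen's inequality gives

$$\iota(\theta;z_q,z_r)\le-\log\pi^0(I_\theta)+\int\sum_{i=1}^n\log\frac{f_\theta^{qr}}{f_t^{qr}}(z_{iq},z_{ir})\,\pi^0(dt\mid t\in I_\theta).$$

The first term is at most $\log n$ plus a remainder. The second has bounded norm, by Condition 1, Minkowski's inequality, and $|t-\theta|\le C/n$. Thus $\|\iota(\theta;z_q,z_r)\|\le C\log n$.

If neither block contains $\theta$, Lemma 2 with $g=\theta$ proves (A.5). If $\psi_r=(z_r,\theta)$, the difference in (A.5) is $\iota(\theta;z_q)$. This is at most $\iota(\theta;z_q,z_r)$ plus a remainder, and its negative part is a remainder. So (A.5) holds in this case too.

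Given $\theta$, the variable $\iota(z_q;z_r\mid\theta)$ is a sum of $n$ independent terms. Condition 2 and (A.5) give

$$\|\iota_{qr}-nM_{qr}(\theta)\|\le C\sqrt n. \tag{A.6}$$

Now let $\pi$ satisfy Condition 3. Passing from $\pi^0$ to $\pi$ increases norms by at most a constant factor. It also changes $\iota_{qr}$ by a signed sum of three log ratios of marginal densities. Each log ratio is at most $\log C$, and its negative part is a remainder under $\pi$. Hence (A.6) holds for $\pi$.

Extend $M_{qr}^{-1}$ to a bounded Lipschitz function $F_{qr}$ on the real line, and put $w_{qr}=F_{qr}(\iota_{qr}/n)$. By (A.6) and Theorem 2,

$$\|w_{qr}-\theta\|\le Cn^{-1/2},\qquad \mathcal E_j(w_{qr})\le C(1+J_j)^2/n^2\quad\text{for }j\notin\{q,r\}.$$

Take $h=w_{12}$. Apply (A.1) with $w=w_{23}$ for Step 1, and with $w=w_{13}$ for Step 2. Summing over all steps gives

$$\mathcal E(h)\le C\Big(\frac1n+\frac{B^2}{n^2}\Big).$$

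The marginal density of $\theta$ is uniformly bounded, so $\operatorname{Var}\theta\ge c$. For large $n$, both $\operatorname{Var}h$ and $\operatorname{Cov}(\theta,h)$ are therefore bounded away from zero. The definition of $\gamma$ and Lemma 1 complete the proof. ∎

### A.6. Proof of Corollary 1

Let $\theta\in\{\theta_0,\theta_1\}$ denote the mixture component. Put $M(\theta)=-\frac12\log(1-\theta^2)$ and $\Delta=M(\theta_1)-M(\theta_0)>0$.

By Lemma 2, $\iota_{qr}$ differs from $\iota(z_q;z_r\mid\theta)$ by at most $\log2$ plus five remainders. Given $\theta$, the latter is a sum of independent quadratic functions of Gaussian vectors, with mean $nM(\theta)$. By Bernstein's inequality, outside an event of probability $Ce^{-cn}$, all three $\iota_{qr}$ are within $n\Delta/4$ of $nM(\theta)$.

Let $h$ be the indicator that $\iota_{12}>n\{M(\theta_0)+M(\theta_1)\}/2$. Then $\operatorname{Var}h\to1/4$. Outside the exceptional events for the old and new states, a change in $h$ requires every $\iota_{qr}$ to change by at least $n\Delta/2$.

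Each step retains some pair of blocks. By (A.2) and (A.4), the change for that pair is at most $4\log K$ plus twelve remainders. If $\log K\le n\Delta/16$, it reaches $n\Delta/2$ with probability at most $12e^{-n\Delta/48}$. Hence $\mathcal E_j(h)\le Ce^{-cn}$ for every $j$. ∎

## B. The Optimal Sampler for the Gaussian Example

Here we prove Theorem 4. For $j\le3$, write $\{q,r\}=\{1,2,3\}\setminus\{j\}$ and $z_{-j}=(z_q,z_r)$. Define

$$e_j=\frac1n\sum_{i=1}^n\Big\{z_{iq}z_{ir}-\frac\theta2(z_{iq}^2+z_{ir}^2)\Big\}.$$

Given $\theta$, these variables are exchangeable and centered. The Gaussian fourth-moment formula gives

$$n\operatorname{Var}(e_1\mid\theta)=(1-\theta^2)^2,\qquad n\operatorname{Cov}(e_1,e_2\mid\theta)=\theta-\tfrac12\theta^2-2\theta^3+\tfrac32\theta^4.$$

The difference of these expressions is $s(\theta)$. Therefore

$$\operatorname{Var}\Big(\sum_ja_je_j\Bigm|\theta\Big)=\frac{s(\theta)}n\sum_ja_j^2\qquad\text{whenever }\sum_ja_j=0. \tag{B.1}$$

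We also need the bound

$$\mathrm E\operatorname{Var}(h\mid\theta)\le C_0\sum_{j=1}^3\mathrm E\operatorname{Var}(h\mid z_{-j},\theta), \tag{B.2}$$

with $C_0$ independent of $n$. If $X$ and $Y$ have maximal correlation $\rho$, the sum of their conditional expectation operators has norm at most $1+\rho$ on centered functions. Thus

$$(1-\rho)\operatorname{Var}h\le\mathrm E\operatorname{Var}(h\mid X)+\mathrm E\operatorname{Var}(h\mid Y).$$

For jointly Gaussian vectors, $\rho$ is the largest canonical correlation (Kolmogorov and Rozanov (1960)). Given $\theta$, apply the inequality to $z_1$ and $(z_2,z_3)$. Then, given also $z_1$, apply it to $z_2$ and $z_3$. The two correlations are $\{2\theta^2/(1+\theta)\}^{1/2}$ and $\theta/(1+\theta)$. Both are bounded away from one, which proves (B.2).

In both the standard sampler and the scale sampler, Step $j$ conditions on a function of $(z_{-j},\theta)$. For these samplers, the right side of (B.2) is at most $C_0\mathcal E(h)$.

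### B.1. Proof of part (i)

With $M(\theta)=-\frac12\log(1-\theta^2)$, the bivariate normal density gives the identity

$$n^{-1}\iota(z_q;z_r\mid\theta)=M(\theta)+M'(\theta)e_j.$$

Fix a nonconstant smooth $u$. Since $M'\ge\theta_0>0$, there is a smooth, compactly supported $F$ with $F\circ M=u$ on $\Theta$. Put $w_j=F(\iota_{qr}/n)$. By (A.5), Taylor's theorem, and $\|e_j^2\|=O(1/n)$,

$$\|w_j-u(\theta)-u'(\theta)e_j\|=O(n^{-1}\log n).$$

Take $h=(w_1+w_2+w_3)/3$. The leading term of $h-w_j$ is $u'(\theta)(e_q+e_r-2e_j)/3$. By (B.1),

$$\sum_{j=1}^3\|h-w_j\|^2=\frac{2\,\mathrm E(su'^2)+o(1)}n.$$

For $j\le3$, use (A.1) with $w=w_j$, and bound $\mathcal E_j(w_j)$ by Theorem 2. For an optional step, Theorem 2 applies to all three terms of $h$. Minkowski's inequality then gives

$$\mathcal E(h)^{1/2}\le\Big\{\frac{2\,\mathrm E(su'^2)+o(1)}n\Big\}^{1/2}+\frac{C_uB}n,$$

where $C_u$ depends on $u$.

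If $B=o(\sqrt n)$, it follows that $\limsup n\mathcal E(h)\le2\,\mathrm E(su'^2)$. Also $\|h-u(\theta)\|\to0$. Apply the definition of $\gamma$ and Lemma 1, and then optimize over $u$. ∎

### B.2. Proof of part (ii)

*Information.* Let $\hat\varrho_j$ be the cosine of the angle between $z_q$ and $z_r$, and put $x_q=\log(|z_q|/\sqrt n)$. In Step $j$, the conditional density of $(x_q,x_r,\theta)$ is proportional to $p(\theta)e^{-nH}$, where

$$H=\tfrac12\log(1-\theta^2)+\frac{e^{2x_q}+e^{2x_r}-2\theta\hat\varrho_je^{x_q+x_r}}{2(1-\theta^2)}-x_q-x_r.$$

This function tends to infinity as $|(x_q,x_r)|\to\infty$, uniformly in $\theta$ and $\hat\varrho_j$. Its minimum over $\mathbb R^2\times[\theta_0,\theta_1]$ is therefore attained in a fixed compact set, near which $H$ is uniformly Lipschitz. The normalizing integral is at least $cn^{-3}e^{-n\min H}$, so the density is at most $Cn^3$.

Changing from $\theta$ to $\eta$, or integrating out $\theta$, preserves this bound. Since $\mathrm E|x_q|$ and $\mathrm E|\eta|$ are bounded, so are the mean absolute increments. Proposition 1(ii) gives $B=O(\log n)$.

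*A one-dimensional chain.* The cosines are exchangeable, so

$$Tu(x)=\mathrm E\{u(\hat\varrho_2)\mid\hat\varrho_1=x\}$$

defines a self-adjoint contraction. For bounded $u$, put

$$D(u)=\langle u,(I-T)u\rangle=\tfrac12\mathrm E\{u(\hat\varrho_1)-u(\hat\varrho_2)\}^2,\qquad U(\theta)=\mathrm E\{u(\hat\varrho_1)\mid\theta\}.$$

The function $U$ is smooth on $(-1,1)$.

Temporarily let the rows have an unrestricted covariance matrix $\Sigma$. The law of $\hat\varrho_j$ depends only on the correlation $\varrho_j$ of columns $q$ and $r$. Hence $u(\hat\varrho_1)-u(\hat\varrho_2)$ is unbiased for $U(\varrho_1)-U(\varrho_2)$.

The matrix $\Sigma$ is the mean parameter of this exponential family, so the inverse Fisher information is the covariance of $z^\top z/n$. The derivative of $\varrho_j$ at $\Sigma(\theta)$, applied to $z^\top z/n-\Sigma(\theta)$, is $e_j$. The Cramér–Rao inequality at $\Sigma(\theta)$ therefore gives

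$$\operatorname{Var}\{u(\hat\varrho_1)-u(\hat\varrho_2)\mid\theta\}\ge U'(\theta)^2\operatorname{Var}(e_1-e_2\mid\theta).$$

By (B.1),

$$D(u)\ge\frac1n\mathrm E(sU'^2)\ge\frac\lambda n\operatorname{Var}U(\theta). \tag{B.3}$$

Next apply (B.2) to $u(\hat\varrho_1)$. The first term on the right vanishes. For $j=2,3$, the $j$th term is at most $\|u(\hat\varrho_1)-u(\hat\varrho_j)\|^2=2D(u)$. Together with (B.3), this gives

$$\operatorname{Var}u(\hat\varrho_1)\le(n/\lambda+4C_0)D(u).$$

Bounded functions are dense. On centered functions, we thus have $T\le(1-\beta)I$, where $\beta=(n/\lambda+4C_0)^{-1}$.

*The spectral gap.* Applying the same orthogonal matrix to all three columns preserves the target and commutes with each $Q_j$. We may therefore treat the invariant functions and their orthogonal complement separately. On the complement, $\mathrm E(h\mid\theta)=0$, and (B.2) gives $\mathcal E(h)\ge\|h\|^2/C_0$.

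If $h$ is invariant, then $Q_jh$ is an invariant function of two unit vectors. Hence $Q_jh=\mathrm E(h\mid\hat\varrho_j)$. On triples of centered functions, define $L(u_1,u_2,u_3)=\sum_ju_j(\hat\varrho_j)$. Then $LL^*=Q_1+Q_2+Q_3$ on centered invariant functions.

The operator $L^*L$ has diagonal entries $I$ and off-diagonal entries $T$. It is unitarily equivalent to the direct sum of $I+2T$ and two copies of $I-T$. Its norm is thus at most $\max(3-2\beta,2)$. Consequently,

$$\gamma\ge\min(2\beta,\,1,\,1/C_0).$$

With part (i), this proves $n\gamma\to2\lambda$.

*The Monte Carlo variance.* Let $\phi(x)=\mathrm E(\theta-\mathrm E\theta\mid\hat\varrho_j=x)$, which does not depend on $j$. The autocovariance of $\theta$ at a lag of $t\ge1$ sweeps is $\langle\phi,T^{3t-1}\phi\rangle$. For $0\le x<1$,

$$\sum_{t=1}^{N-1}\Big(1-\frac tN\Big)x^{3t-1}\le\frac{x^2}{1-x^3}\le\frac1{3(1-x)}.$$

For $-1\le x<0$, the sum alternates with decreasing terms and is at most one. The spectral theorem gives

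$$\sigma^2(\theta)\le3\operatorname{Var}\theta+\tfrac23\langle\phi,(I-T)^{-1}\phi\rangle.$$

Finally, $\langle\phi,u\rangle=\operatorname{Cov}\{\theta,U(\theta)\}$. By (B.3),

$$\langle\phi,(I-T)^{-1}\phi\rangle=\sup_u\frac{\langle\phi,u\rangle^2}{D(u)}\le nv.\qquad∎$$

### B.3. Proof of part (iii)

The lower bounds follow from part (i). For the upper bounds, take a bounded $h$, and put $h_3=\mathrm E(h\mid z_1,z_2)$ and $U(\theta)=\mathrm E(h_3\mid\theta)$. Since $\|h-h_3\|^2=\mathcal E_3(h)$, inequality (B.2) gives

$$\mathrm E\operatorname{Var}(h_3\mid\theta)\le2\,\mathrm E\operatorname{Var}(h\mid\theta)+2\|h-h_3\|^2\le C\mathcal E(h).$$

The Fisher information for $\theta$ in $(z_1,z_2)$ is at most $Cn$. Hence $U'(\theta)^2\le Cn\operatorname{Var}(h_3\mid\theta)$, and the Poincaré inequality on $\Theta$ gives $\operatorname{Var}U\le Cn\mathcal E(h)$. Thus

$$\operatorname{Var}h=\|h-h_3\|^2+\mathrm E\operatorname{Var}(h_3\mid\theta)+\operatorname{Var}U\le Cn\mathcal E(h),$$

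so $\gamma\ge c/n$.

For the systematic scan, let $u$ be centered, and set $u_3=u$ and $u_{j-1}=Q_ju_j$. The $Q_j$ are orthogonal projections, so

$$\mathcal E(u)\le\sum_j\|u-u_{j-1}\|^2\le6\sum_j\|u_j-u_{j-1}\|^2=6(\|u\|^2-\|u_0\|^2).$$

The sweep operator therefore has squared norm at most $1-\gamma/6$ on centered functions. Summing autocovariances gives $\sigma^2(\theta)\le Cn$. ∎

### B.4. Proof of part (iv)

Theorem 3 gives the lower bound on $1/\gamma$. The standard sampler has $B=\sqrt3$, so part (iii) gives the upper bound when $b\le\sqrt n$.

For larger $b$, fix $0<\delta\le1$ and append the following nested step to the standard sampler.

STEP 4: Draw $\alpha=(t,\xi)$, where $t$ is uniform on $(0,\delta)$ and $\xi$ is an independent $n\times3$ matrix of independent standard normal variables. Set

$$\tilde z=e^{-t/2}z+(1-e^{-t})^{1/2}\xi,\qquad \tilde\theta=e^{-t}\theta.$$

Redraw $\alpha$ given $\tilde\psi=(\tilde z,\tilde\theta)$, and invert the transformation using the new value.

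The transformation is componentwise. Given $(\theta,t)$, the rows of $\tilde z$ are independent $\mathrm N_3\{0,\Sigma(\tilde\theta)\}$. Therefore $(\theta,t)$ and $\tilde z$ are independent given $\tilde\theta$.

*Information.* Use (A.3) with $\nu$ equal to the working prior. By exchangeability, $J_4\le\|\iota(\alpha;\tilde\psi)^+\|+\sqrt2$. The chain rule gives

$$\iota(\alpha;\tilde\psi)=\iota(t;\tilde\theta)+\iota(\xi;\tilde z\mid t,\tilde\theta).$$

The variable $y=\log\tilde\theta$ lies in a fixed bounded interval, and $p(y\mid t)\le C$. Comparing $p(y)$ with a uniform density shows that the first term is at most a constant plus a remainder.

Given $(t,\tilde\theta)$, the second term is a sum of $3n$ independent bivariate normal information densities, obtained by diagonalizing $\Sigma(\tilde\theta)$. Their squared correlations are $1-e^{-t}$ divided by the eigenvalues of $\Sigma(\tilde\theta)$. These are at most $C\delta$ and are bounded away from one.

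A bivariate normal information density with correlation $\varrho$ has mean $-\frac12\log(1-\varrho^2)$ and variance $\varrho^2$. The sum thus has conditional mean and variance at most $Cn\delta$. It follows that

$$B\le C(1+n\delta). \tag{B.4}$$

*The spectral gap.* Given $h$, put $x=\log\theta$ and $u(x)=\mathrm E(h\mid x)$. By (B.2) and (A.1),

$$\|h-u\|^2\le C\mathcal E(h),\qquad \mathcal E_4(u)\le C\mathcal E(h).$$

In Step 4, $x$ and $x'$ are conditionally independent given $y=x-t$. Their joint density is

$$\frac{p(x)p(x')}{\delta^2}\int\frac{1\{x-y\in(0,\delta),\ x'-y\in(0,\delta)\}}{p(y)}\,dy.$$

Within the range of $x$, this is at least $c/\delta$ whenever $|x-x'|\le\delta/2$.

Divide that range into $m\ge2$ equal intervals of length at most $\delta/4$, with $m\le C/\delta$. Let $\mu_i$ and $\tau_i^2$ be the mean and variance of $u$ under the uniform law on the $i$th interval. Put

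$$G=\sum_{i<m}\{\tau_i^2+\tau_{i+1}^2+(\mu_i-\mu_{i+1})^2\}.$$

Integrating over pairs of adjacent intervals gives $\mathcal E_4(u)\ge c\delta G$. On the other hand, the Cauchy–Schwarz inequality gives

$$\operatorname{Var}u\le C\max_i\{\tau_i^2+(\mu_i-\mu_1)^2\}\le CmG.$$

Hence $\operatorname{Var}h\le C\delta^{-2}\mathcal E(h)$, and so $\gamma\ge c\delta^2$.

For $\sqrt n\le b\le n$, take $\delta=c_1b/n$ with a sufficiently small constant $c_1$. For large $n$, (B.4) gives $B\le b$, while $1/\gamma\le Cn^2/b^2$. ∎
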